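# Computational optimality of compressive ensembles: trading time for data in noisy large-margin classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how running time can be exchanged for data when learning a halfspace of margin $\xi$ from arbitrary labels. Two points of this trade-off were known: polynomially many samples with time $\exp(\tilde O(\xi^{-2}))$, and $\exp(\tilde O(\xi^{-1}))$ samples and time. We show that a boosted ensemble of classifiers trained on random projections learns with $n$ samples and time $T$ along the whole curve $\log T\cdot\log n=\tilde O(\xi^{-2})$. If the Bayes classifier is linear, as under Massart or Tsybakov noise, the same algorithm needs only time $\exp(\tilde O(\xi^{-1/2}))$, for every marginal distribution. At inverse-polynomial accuracy, both the curve and the exponent $1/2$ are optimal among statistical query algorithms. We then consider the classes on which Reeve and Kabán proved compressive ensembles to be minimax optimal. Among statistical query algorithms, the exponential cost of their method is necessary for any polynomial rate, and the best polynomial-time rate is a power of $1/\log n$.

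## 1 Introduction

A halfspace with margin $\xi$ survives a random projection to about $\xi^{-2}$ dimensions (Arriaga and Vempala, 2006). Reeve and Kabán (2021) developed this into a statistical theory of compressive ensembles. Under margin, moment and noise conditions, they showed that a vote of empirical risk minimisers (ERMs) trained on independent projections is minimax optimal up to logarithms. Their analysis sets optimisation aside, and controls the ensemble through the average risk of its members. However, compression is motivated by computation, and the known ERM algorithms take time exponential in the projection dimension. This leaves two questions.

Firstly, is this cost necessary, and can more data reduce it? With arbitrary labels, polynomially many samples suffice if one spends time $\exp(\tilde O(\xi^{-2}))$; see Ben-David and Simon (2000) and Diakonikolas, Kane and Manurangsi (2019). Shalev-Shwartz, Shamir and Sridharan (2011) gave a kernel method whose time and sample size are both $\exp(\tilde O(\xi^{-1}))$. Shalev-Shwartz, Shamir and Tromer (2012) proposed studying optimal running time as a function of sample size. They offered these two algorithms, in a formulation with Lipschitz transfer functions, as a natural example and asked for lower bounds. Daniely, Linial and Shalev-Shwartz (2013) later proved a polynomial sample gap for sparse inputs. To our knowledge, the trade-off for the margin problem has remained open.

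The cost is also unknown when the Bayes classifier is linear. Under Massart noise, polynomial-time algorithms attain an error equal to the upper bound on the noise rate (Diakonikolas, Gouleakis and Tzamos, 2019; Chandrasekaran et al., 2025), which can be far above the Bayes risk. There are superpolynomial lower bounds for doing better (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). For reaching the Bayes risk under arbitrary marginals, the best dimension-free upper bound we know of is the agnostic one, $\exp(\tilde O(\xi^{-1}))$.

Secondly, can an ensemble be substantially more powerful than its members? We show that it can, and that this answers the first question. An ensemble of $m$ projections to dimension $k$ resolves margins for which the single-projection guarantee requires dimension about $k\log m$. When the Bayes classifier is linear, this improves to $k\log^3m$.

### 1.1 Overview of contributions

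All our upper bounds concern one procedure, Algorithm 1.

- For arbitrary labels, $e^{O(s)}$ samples and time $\exp(\tilde O(1/(\xi^2s)))$ suffice, for every $s$ between the two known endpoints (Theorem 2). A statistical query lower bound matches this along the whole curve (Theorem 3).
- For a linear Bayes classifier, the time improves to $\exp(\tilde O(1/(\xi^2s^3)))$, and thus to $\exp(\tilde O(\xi^{-1/2}))$ given enough data (Theorem 4). Both ends of this curve are optimal for statistical queries (Theorem 5).
- For the classes of Reeve and Kabán we obtain computational counterparts of their minimax theorems. On bounded domains with margin exponent $\gamma\ge1/2$, the optimal polynomial-time statistical query rate is $(\log n)^{-2\gamma}$, up to $\log\log n$ factors (Theorem 6).

The key observation is that a search over $2^k$ classifiers on a $k$-dimensional sketch gives access to the target halfspace blurred at scale $k^{-1/2}$. A signed combination of such classifiers can undo the blur. The size of its coefficients determines the sample size, while $k$ determines the search time.

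Several ingredients come from earlier work. The boosting loop is of the kind used for multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Long and Servedio (2011) boosted random halfspaces, and Alman, Patel and Servedio (2026) used Gaussian directions unusually well aligned with the target for noiseless learning. One-sided approximation gives a square-root saving in reliable learning (Kanade and Thaler, 2014). Nonnegative test functions serve as certificates of non-optimality under Gaussian marginals (Diakonikolas et al., 2022). Our lower bounds follow the hypercontractive method of Feldman, Perkins and Vempala (2018). They use the correlation of majority with parity (Kalai et al., 2008) and a polynomial embedding as in Diakonikolas and Kane (2022).

## 2 Problem setting

Let $P$ be the distribution of $(X,Y)$, where $X$ is a unit vector in $\mathbb R^D$ and $Y\in\{-1,+1\}$. Unbounded inputs and offsets are treated in Section 4.3. Write $r(x)=\mathbb E[Y\mid X=x]$ and $\mathcal R(h)=P(h(X)\ne Y)$, and let $\mathcal R^*$ be the Bayes risk.

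For a unit vector $w$, let $h_w(x)=\operatorname{sgn}(w\cdot x)$, with $\operatorname{sgn}(0)=1$. Define
$$B_\xi(w)=\mathbb E_P\big[|r|\,\mathbf 1\{|w\cdot X|<\xi\}\big],\qquad 
\mathcal R_\xi(w)=\tfrac12\Big(1-\mathbb E_P\big[r\,h_w\mathbf 1\{|w\cdot X|\ge\xi\}\big]+B_\xi(w)\Big).$$
Thus $\mathcal R_\xi(w)$ is the largest risk of a classifier that agrees with $h_w$ outside the margin. It is at most the usual margin error $P(Y\,w\cdot X<\xi)$. It is also at most $\mathcal R(h_w)+B_\xi(w)$, with equality when $h_w$ is Bayes optimal.

Throughout, $\xi,\varepsilon\in(0,1/2]$ are the margin and the accuracy, and
$$\lambda=\log\frac1{\xi\varepsilon}.$$
The notation $\tilde O$ hides powers of $\lambda$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. Running times count arithmetic operations and Gaussian draws.

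### 2.1 Learning from a sequence of sketches

For integers $k,m\ge2$, let $\mathcal F$ consist of the constant function $1$ and the functions
$$z\mapsto\mathbf 1\{u\cdot z/\sqrt k>b\},\qquad u\in\{-1,1\}^k,\quad b\in m^{-1}\mathbb Z\cap[-m,m],$$
on $\mathbb R^k$. Then $|\mathcal F|\le2^{k+2}m^2$. Given a score $F$ with values in $[-1,1]$ and a sign $\sigma$, define the residual
$$G_{F,\sigma}(x,y)=(y-F(x))\,\mathbf 1\{\operatorname{sgn}F(x)=\sigma\}.$$

> **Algorithm 1: Boosted compressive ensemble**
>
> **Input:** a projection dimension $k$, an ensemble size $m$, and $n=m^2$ samples split into $m$ equal batches.
>
> Set $F_0=0$. For $j=0,\dots,m-1$:
> 1. Draw a $k\times D$ matrix $A_j$ of independent standard normal entries.
> 2. For each $\sigma=\pm1$ and $f\in\mathcal F$, let $\hat c_j(\sigma,f)$ be the mean of $G_{F_j,\sigma}(X,Y)f(A_jX)$ over a fresh batch.
> 3. Choose $(\sigma_j,f_j)$ to maximise $|\hat c_j|$.
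> 4. Let $F_{j+1}(x)$ be $F_j(x)+\hat c_j(\sigma_j,f_j)\,\mathbf 1\{\operatorname{sgn}F_j(x)=\sigma_j\}\,f_j(A_jx)$, clipped to $[-1,1]$.
>
> **Output:** $\hat h=\operatorname{sgn}F_J$, with $J$ uniform on $\{0,\dots,m-1\}$.

Step 3 is a weighted ERM on compressed data, solved by enumeration. The running time is $2^kD\operatorname{poly}(k,m)$.

### 2.2 Statistical queries

A *$(Q,\tau)$-learner* (Kearns, 1998) adaptively submits at most $Q$ functions $q(x,y)\in[-1,1]$. An oracle answers each with some number within $\tau$ of $\mathbb E_Pq$. The learner may be randomised and may output any classifier. Its guarantees must hold for every valid oracle. Here $Q$ plays the role of time and $\tau^{-2}$ that of sample size.

Replacing the batch means by queries makes Algorithm 1 a $(2^{k+3}m^3,1/m)$-learner. All our upper bounds hold for both versions.

## 3 General framework and main upper bound

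### 3.1 Compressible link functions

The following norm measures the cost of undoing a Gaussian blur.

**Definition 1.** An entire function $K$, real on $\mathbb R$, is an *admissible kernel* if $\sup_z|K(z)|e^{-|z|^2/3}<\infty$ and
$$\|K\|:=\mathbb E\int_{\mathbb R}|K(y+iZ)|\,dy<\infty .$$
Its *link function* is $\varphi_K(y)=\int_{-\infty}^yK$.

Lemma 9 shows that the last integral converges.

### 3.2 Main upper bound

Put $\mu=\lfloor k/2\rfloor\sqrt{2/(\pi k)}$, so that $\sqrt k/4\le\mu\le\sqrt k/2$.

**Theorem 1.** *Let $2\le k\le\sqrt m$, and write $G_\sigma=G_{F_J,\sigma}$ for the residuals of Algorithm 1. For every distribution $P$, sign $\sigma$, unit vector $w$ and admissible kernel $K$,*
$$\mathbb E\big|\mathbb E_PG_\sigma\big|\le Cm^{-1/20},\qquad 
\mathbb E\big|\mathbb E_P[G_\sigma\,\varphi_K(\mu\,w\cdot X)]\big|\le C\|K\|\,m^{-1/20}.$$
*The outer expectations are over the sample and the randomness of the algorithm.*

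The algorithm depends on neither $w$ nor $K$. We are therefore free to choose a kernel suited to each noise model. The proof is in Section 5.

## 4 Near-optimal trade-offs for compressive classification

### 4.1 Classification with arbitrary labels

**Theorem 2 (Agnostic upper bound).** *Suppose that $2\le k\le\sqrt m$ and*
$$\log m\ge C\Big(\lambda+\frac{\lambda^2}{k\xi^2}\Big).$$
*Then $\mathbb E\mathcal R(\hat h)\le\inf_w\mathcal R_\xi(w)+\varepsilon$ for every $P$. In particular, for each $s\in[\lambda,\lambda/\xi]$ this guarantee is attained with*
$$n=e^{O(s)}\ \text{samples and time}\ \ T=D\exp\Big(O\Big(\frac{\lambda^2}{\xi^2s}\Big)\Big).$$

The choices $s=\lambda$ and $s=\lambda/\xi$ recover the two known endpoints. In between, for example, $\exp(\tilde O(\xi^{-1/2}))$ samples give time $\exp(\tilde O(\xi^{-3/2}))$. We deduce Theorem 2 from Theorem 1 and the following proposition.

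**Proposition 1 (Two-sided link).** *For each $\delta>0$ there is an admissible kernel $K$ which is a probability density on $\mathbb R$, has mass at most $\varepsilon$ outside $(-\delta,\delta)$, and satisfies $\log\|K\|\le C(\lambda+\lambda^2/\delta^2)$.*

*Proof.* Let $\ell=\lceil\lambda\rceil$, $a=e/\delta$ and $\operatorname{sinc}z=\sin z/z$. Put
$$K(z)=\frac aI\operatorname{sinc}(az)^{2\ell},\qquad I=\int_{\mathbb R}\operatorname{sinc}(y)^{2\ell}dy.$$
Since $\operatorname{sinc}y\ge1-y^2/6$, the integrand is at least $2/3$ for $|y|\le\ell^{-1/2}$. Hence $I\ge\ell^{-1/2}$. The mass outside $(-\delta,\delta)$ is therefore at most
$$2\sqrt\ell\int_e^\infty y^{-2\ell}dy\le2e^{1-2\ell}\le\varepsilon.$$
We also have $|\operatorname{sinc}(y+iv)|\le e^{|v|}\min(1,1/|y|)$. This gives the growth condition and
$$\|K\|\le4\sqrt\ell\;\mathbb Ee^{2\ell a|Z|}\le8\sqrt\ell\,e^{2\ell^2a^2}.\qquad\blacksquare$$

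*Proof of Theorem 2.* Fix $w$ and take $K$ from Proposition 1 with $\delta=\mu\xi$. The function $\chi(x)=2\varphi_K(\mu\,w\cdot x)-1$ takes values in $[-1,1]$, and is within $2\varepsilon$ of $h_w$ when $|w\cdot x|\ge\xi$. Hence
$$\mathbb E_P[Y\chi]\ge1-2\mathcal R_\xi(w)-2\varepsilon.$$
Write $F=F_J$. Since $|F|\ge F\chi$,
$$\begin{aligned}1-2\mathcal R(\hat h)=\mathbb E_P[Y\hat h]&=\mathbb E_P|F|+\mathbb E_P[G_+-G_-]\\&\ge\mathbb E_P[Y\chi]-\mathbb E_P[(G_++G_-)\chi]+\mathbb E_P[G_+-G_-].\end{aligned}$$
Theorem 1 now gives
$$\mathbb E\mathcal R(\hat h)\le\mathcal R_\xi(w)+\varepsilon+C(1+\|K\|)m^{-1/20}\le\mathcal R_\xi(w)+2\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/2$ proves the first claim. For the second, take $k=\lceil\lambda^2/(\xi^2s)\rceil$ and $m=\lceil e^{Cs}\rceil$, and note that $s\le k\le e^{O(\lambda)}$. $\blacksquare$

Our lower bounds hold even when no point lies inside the margin.

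**Definition 2.** An *instance of margin $\xi$* is a pair $(P,w)$, in dimension at most $\xi^{-2}$, with $|w\cdot X|\ge\xi$ almost surely. It is a *Massart instance* if also $h_w(X)r(X)\ge1/2$ almost surely. A learner has *accuracy $\varepsilon$* on a family of instances if $\mathbb E\mathcal R(\hat h)\le\mathcal R(h_w)+\varepsilon$ on each of them.

**Theorem 3 (Agnostic lower bound).** *Let $C\le s\le c/\xi$, $\tau\ge e^{-s}$ and $\varepsilon\le c/\sqrt s$. Every $(Q,\tau)$-learner with accuracy $\varepsilon$ on all instances of margin $\xi$ satisfies*
$$\log Q\ge\frac c{\xi^2s}.$$

For $\varepsilon=\xi$, say, Theorems 2 and 3 determine the optimal value of $\log Q\cdot\log(1/\tau)$ to within a factor $O(\log^2(1/\xi))$ throughout their common range.

The same construction bears on unrestricted algorithms. In the *sparse parity problem* one receives independent pairs $(S,b)$, where $S$ is a uniform $d$-subset of $[N]$. One must decide whether $b$ is an independent uniform sign, or equals $\prod_{i\in S}u_i$ flipped with probability $1/4$, for an unknown $u\in\{-1,1\}^N$.

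**Proposition 2.** *Let $d\ge3$ be odd and $\xi=(Nd)^{-1/2}$. Suppose an algorithm has accuracy $1/(24\sqrt d)$ on all instances of margin $\xi$, using $n$ samples and time $T$ for training and prediction. Then the sparse parity problem can be solved with $O(dn)$ samples in time $O(d(T+nN))$.*

Consider the following hardness hypothesis. For each $\upsilon>0$ there is $\kappa>0$ such that, for large $N$ and $1/\kappa\le d\le N^{1-\upsilon}$, the problem with $N^{\kappa d}$ samples needs time $\exp(N^{1-\upsilon})$. For constant $d$ this agrees with known algorithms and sum-of-squares lower bounds (Raghavendra, Rao and Schramm, 2017; Kothari et al., 2017).

Under this hypothesis, taking $d\approx\log n$ in Proposition 2 gives $\log T\ge(\xi^2\log n)^{-1+o(1)}$ for all algorithms, when $\log(1/\xi)\le\log n\le\xi^{-1+\Omega(1)}$. None of our theorems uses the hypothesis. Theorem 3 and Proposition 2 are proved in Section 6.

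### 4.2 Classification with a linear Bayes classifier

**Assumption 1.** There is a unit vector $w$ such that $h_w(X)r(X)\ge0$ almost surely.

This includes Massart and Tsybakov noise. It also allows the probability of a label flip to equal $1/2$ on an arbitrary set.

**Theorem 4 (Upper bound for a linear Bayes classifier).** *Suppose that Assumption 1 holds, that $2\le k\le\sqrt m$, and that*
$$\log m\ge C\Big(\lambda+\Big(\frac{\lambda^4}{k\xi^2}\Big)^{1/3}\Big).$$
*Then $\mathbb E\mathcal R(\hat h)\le\mathcal R^*+B_\xi(w)+\varepsilon$. For each $s\in[\lambda,\lambda/\sqrt\xi]$ this is attained with $e^{O(s)}$ samples and time $D\exp(O(\lambda^4/(\xi^2s^3)))$. In particular, it is attained in time*
$$D\exp\Big(O\Big(\xi^{-1/2}\log\frac1{\xi\varepsilon}\Big)\Big).$$

Under Assumption 1 the link function may be very large on one side of the boundary, because $r$ has constant sign there. Such links are much cheaper.

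**Proposition 3 (One-sided link).** *For each $\delta\ge\xi/4$ there is an admissible kernel $K$, nonnegative on $\mathbb R$, such that*
$$\varphi_K(0)\le\varepsilon,\qquad\varphi_K(\delta)\ge1,\qquad\log\|K\|\le C\big(\lambda+(\lambda^2/\delta)^{2/3}\big).$$

*Proof.* The link of a nonnegative kernel is nondecreasing, so we may assume that $\delta\le\sqrt\lambda$. Let $a=4\lambda/\sqrt\delta$ and
$$K(z)=\frac\varepsilon2\cosh^2(a\sqrt z)\,e^{-z^2/4}.$$
This function is entire because $\cosh$ is even. For $y\le0$ we have $\cosh^2(a\sqrt y)=\cos^2(a\sqrt{|y|})\in[0,1]$. Hence $K\ge0$ on $\mathbb R$, and $\varphi_K(0)\le\varepsilon\sqrt\pi/2\le\varepsilon$.

Integrating over $[\delta/2,\delta]$, and using $\varepsilon\delta\ge e^{-\lambda}/4$ and $\lambda\ge\log4$, we obtain
$$\varphi_K(\delta)\ge\frac{\varepsilon\delta}{16}\,e^{a\sqrt{2\delta}-\lambda/4}\ge\frac1{64}\,e^{(4\sqrt2-5/4)\lambda}\ge1.$$
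Finally,
$$|K(y+iv)|\le\exp\big(2a\sqrt{|y|}+2a\sqrt{|v|}-y^2/4+v^2/4\big),$$
which gives the growth condition. Since $2a\sqrt{|y|}\le y^2/8+3a^{4/3}$,
$$\|K\|\le\Big(\int_{\mathbb R}e^{2a\sqrt{|y|}-y^2/4}dy\Big)^2\le8\pi\,e^{6a^{4/3}}.\qquad\blacksquare$$

*Proof of Theorem 4.* Take $K$ from Proposition 3 with $\delta=\mu\xi$, and write $t=w\cdot X$ and $F=F_J$. We have
$$\begin{aligned}\mathcal R(\hat h)-\mathcal R^*&=\mathbb E_P[|r|\mathbf 1\{\hat h\ne h_w\}]\\&\le B_\xi(w)+\mathbb E_P[|r|\mathbf 1\{\hat h=-1,\,t\ge\xi\}]+\mathbb E_P[|r|\mathbf 1\{\hat h=1,\,t\le-\xi\}].\end{aligned}$$
Assumption 1 and Proposition 3 give the pointwise bound
$$|r|\mathbf 1\{t\ge\xi\}\le r\,\varphi_K(\mu t)+\varepsilon.$$
On $\{\hat h=-1\}$ we have $F<0$, and so $r\varphi_K(\mu t)\le(r-F)\varphi_K(\mu t)$. Therefore
$$\mathbb E_P[|r|\mathbf 1\{\hat h=-1,\,t\ge\xi\}]\le\mathbb E_P[G_-\varphi_K(\mu t)]+\varepsilon.$$
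Symmetrically, the last term in the decomposition is at most $-\mathbb E_P[G_+\varphi_K(-\mu t)]+\varepsilon$.

Apply Theorem 1 to $w$ and to $-w$. The expected excess risk is at most
$$B_\xi(w)+2\varepsilon+C\|K\|m^{-1/20}\le B_\xi(w)+3\varepsilon.$$
Rescaling $\varepsilon$ proves the first claim. For the others, take $k=\lceil\lambda^4/(\xi^2s^3)\rceil$ and $m=\lceil e^{Cs}\rceil$, so that again $s\le k\le e^{O(\lambda)}$. $\blacksquare$

**Theorem 5 (Lower bounds under Massart noise).** *Consider a $(Q,\tau)$-learner with accuracy $\varepsilon$ on all Massart instances of margin $\xi$.*

*(a) If $C\le s\le c/\sqrt\xi$, $\tau\ge e^{-s}$ and $\varepsilon\le c/\sqrt s$, then $\log Q\ge c/(\xi s)$. In particular, $\max(Q,1/\tau)\ge\exp(c\,\xi^{-1/2})$ for small $\xi$ and $\varepsilon\le c\,\xi^{1/4}$.*

*(b) For all $a,\upsilon>0$ there are $\varepsilon_0,\xi_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $\xi\le\xi_0$ and $\tau\ge\xi^a$, then $\log Q\ge\xi^{-2+\upsilon}$.*

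So with polynomial tolerance, Massart noise is essentially as hard as arbitrary noise. When queries and precision are charged equally, the exponent falls from $\xi^{-1}$ to $\xi^{-1/2}$.

### 4.3 Rates under geometric margin and moment conditions

We now let $X$ range over $\mathbb R^D$, with $D$ arbitrary. The following is the classification class of Reeve and Kabán (2021), with zero approximation error.

**Definition 3.** Let $\Gamma=(\gamma,\rho,\alpha,C_G,C_M,C_T)$, where $\gamma,\rho>0$, $\alpha\in[0,1)$, $C_G\ge2^{\gamma/2}$ and $C_M,C_T\ge1$. The class $\mathcal P(\Gamma)$ consists of the distributions with a Bayes classifier $\operatorname{sgn}(w_\circ\cdot x-t_\circ)$, $\|w_\circ\|=1$, such that for all $y>0$
$$\mathbb E_P[|r|\mathbf 1\{|w_\circ\cdot X-t_\circ|\le y\}]\le C_Gy^\gamma,\qquad\mathbb E_P[|r|\mathbf 1\{\|X\|>y\}]\le C_My^{-\rho},$$
and $P(|r|\le y)\le C_Ty^{\alpha/(1-\alpha)}$ for $y\in(0,1)$. We allow $\rho=\infty$, meaning that $\|X\|\le1$.

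Put $\beta=(1/\gamma+1/\rho)^{-1}$. For finite $\rho$, Reeve and Kabán show that the minimax excess risk is $n^{-\beta/(2+\beta(2-\alpha))}$, up to logarithms. Their method reaches excess risk $\varepsilon$ with projection dimension $\tilde O(\varepsilon^{-2/\beta})$. With ERM solved by enumeration, it takes time $\exp(\tilde O(\varepsilon^{-2/\beta}))$.

**Theorem 6.** *The following hold with constants depending on $\Gamma$.*

*(a) For large $n$, Algorithm 1 with $k=\lceil\log m\rceil$, applied to suitably normalised inputs, runs in time $D\operatorname{poly}(n)$. On $\mathcal P(\Gamma)$ it satisfies*
$$\mathbb E\mathcal R(\hat h)-\mathcal R^*\le C\Big(\frac{\log\log n}{\log n}\Big)^{2\beta}.$$

*(b) Let $\gamma\ge1/2$ and let $T$ be large. Every $(T,1/T)$-learner has expected excess risk at least $c(\log T)^{-2\beta-\beta/(2\rho)}$ on some member of $\mathcal P(\Gamma)$.*

*(c) Fix $a,\upsilon>0$ and let $\varepsilon$ be small enough. Every $(Q,\varepsilon^a)$-learner with expected excess risk at most $\varepsilon$ on $\mathcal P(\Gamma)$ satisfies $\log Q\ge\varepsilon^{-2/\beta+\upsilon}$.*

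Parts (a) and (b) match for $\rho=\infty$, up to $\log\log n$ factors. In terms of the projection dimension, the rate in (a) is about $k^{-2\beta}$. This is the fourth power of the approximation bound $k^{-\beta/2}$ of Reeve and Kabán. Part (c) shows that the exponent in the running time of their method cannot be improved by any statistical query learner with polynomial tolerance.

*Proof of (a).* Let $\xi\le1/4$ and $R=\xi^{-\beta/\rho}$. Map $x$ injectively to the unit vector $\tilde x$ proportional to $(x,R)$. Let $w$ be the unit vector proportional to $(w_\circ,-t_\circ/R)$. Then Assumption 1 holds.

Suppose that $\|x\|\le R$. If $|t_\circ|\le2R$, then $|w\cdot\tilde x|\ge|w_\circ\cdot x-t_\circ|/(4R)$. If $|t_\circ|>2R$, then $|w\cdot\tilde x|\ge1/\sqrt{10}>\xi$. Hence
$$B_\xi(w)\le C_G(4R\xi)^\gamma+C_MR^{-\rho}\le C\xi^\beta.$$
Now apply Theorem 4 with $\varepsilon=\xi^\beta$ and $\xi=(C'\log\log m/\log m)^2$, for a large enough constant $C'$. $\blacksquare$

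Theorem 5 and the rest of Theorem 6 are proved in Section 6.

## 5 Proof of the general upper bound

We first show that the residuals are nearly uncorrelated with all members of $\mathcal F$ on a fresh sketch. We then transfer this property to blurred halfspaces, and finally remove the blur. For a function $G$ of $(x,y)$, define its *edge*
$$\omega(G)=\mathbb E_A\max_{f\in\mathcal F}\big|\mathbb E_P[G\,f(AX)]\big|,$$
where $A$ is a $k\times D$ standard Gaussian matrix.

### 5.1 The edge of the boosted ensemble

**Lemma 7.** *If $k\le\sqrt m$, then $\mathbb E\,\omega(G_{F_J,\sigma})^2\le Cm^{-1/2}$ for each sign $\sigma$.*

*Proof.* Let $c_j(\sigma,f)$ be the population version of $\hat c_j(\sigma,f)$. Put
$$c_j^*=\max|c_j|,\qquad\Delta_j=\max|\hat c_j-c_j|,\qquad V_j=\mathbb E_P(Y-F_j)^2.$$
Write $c$ and $\hat c$ for the values at the selected pair. Clipping does not increase the squared error, so
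$$V_{j+1}\le V_j-2\hat cc+\hat c^2\le V_j-c^2+\Delta_j^2.$$
The selection rule gives $c_j^*\le|c|+2\Delta_j$. Hence
$$(c_j^*)^2\le2(V_j-V_{j+1})+10\Delta_j^2.$$

The batch is independent of $(F_j,A_j)$, and its summands lie in $[-2,2]$. By Hoeffding's inequality, $\mathbb P(\Delta_j>y)\le4|\mathcal F|e^{-my^2/8}$. Thus
$$\mathbb E\Delta_j^2\le C(k+\log m)/m\le Cm^{-1/2}.$$
In the query version we have $\Delta_j\le2/m$, so the same bound holds.

Summing over $j$ and using $V_0=1$ gives $m^{-1}\sum_j\mathbb E(c_j^*)^2\le Cm^{-1/2}$. Since $A_j$ is independent of $F_j$, we have $\omega(G_{F_j,\sigma})\le\mathbb E[c_j^*\mid F_j]$. Jensen's inequality completes the proof. $\blacksquare$

### 5.2 From sketches to blurred halfspaces

**Lemma 8.** *Let $|G|\le2$ and $2\le k\le\sqrt m$. For every unit vector $w$ and every $b\in\mathbb R$,*
$$\big|\mathbb E_P[G\,\Phi(\mu\,w\cdot X-b)]\big|\le14\,\omega(G)^{1/5}+2/m.$$

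*Proof.* Write $\omega=\omega(G)$. We may assume that $\omega\le1$. Suppose first that $b$ lies on the grid defining $\mathcal F$.

Let $g=Aw$ and $\ell=\lfloor k/2\rfloor$. Choose $u_i=\operatorname{sgn}g_i$ for $i\le\ell$, and $u_i=1$ for $i>\ell$. The components of the rows of $A$ orthogonal to $w$ are independent of $g$. Hence
$$\frac{A^\top u}{\sqrt k}=\zeta w+W,\qquad\zeta=\frac1{\sqrt k}\sum_{i\le\ell}|g_i|+\frac1{\sqrt k}\sum_{i>\ell}g_i,$$
where $W$ is standard Gaussian on $w^\perp$ and independent of $\zeta$. Define $L(v)=\mathbb E_P[G\,\mathbf 1\{v\cdot X>b\}]$. By the definition of the edge,
$$\mathbb E|L(\zeta w+W)|\le\omega.$$

We compare $\zeta$ with $\mu+Z$. The first term of $\zeta$ has mean $\mu$ and variance at most $1/4$. It therefore lies within $1$ of $\mu$ with probability at least $3/4$. The second term is an independent centred Gaussian with variance in $[1/2,1]$. So the density of $\zeta$ at $\mu+y$ is at least
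$$\tfrac34(2\pi)^{-1/2}e^{-(|y|+1)^2}\ge\tfrac1{10}(2\pi)^{-1/2}e^{-2y^2}.$$
Thus the density of $\mu+Z$ at that point is at most $10e^{2y^2}$ times the density of $\zeta$.

Take $Z$ independent of $W$. For a unit vector $x$, the variable $((\mu+Z)w+W)\cdot x$ is normal with mean $\mu\,w\cdot x$ and variance $1$. Splitting according to whether $|Z|\le y_0$, we get
$$\big|\mathbb E_P[G\,\Phi(\mu\,w\cdot X-b)]\big|=\big|\mathbb EL((\mu+Z)w+W)\big|\le10e^{2y_0^2}\omega+4e^{-y_0^2/2}.$$
Choosing $e^{-y_0^2/2}=\omega^{1/5}$ gives $14\omega^{1/5}$. If $\omega=0$, let $y_0\to\infty$ instead.

For general $b$, move to the nearest grid point. This changes $\Phi(\mu\,w\cdot x-b)$ by at most $1/m$ when $|b|\le m$, and by at most $\Phi(-m/2)\le1/m$ otherwise. $\blacksquare$

### 5.3 Completing the proof of Theorem 1

The last step is the classical inversion of Gaussian convolution by an imaginary shift.

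**Lemma 9.** *For an admissible kernel $K$ there is a function $\kappa$ with $\int|\kappa|\le\|K\|$ and*
$$\varphi_K(y)=\int_{\mathbb R}\Phi(y-b)\,\kappa(b)\,db.$$

*Proof.* Put $\kappa(b)=\mathbb EK(b+iZ)$, so that $\int|\kappa|\le\|K\|$. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is rotation invariant, and the growth condition makes $K(y+Z'+iZ)$ integrable. By the mean value property,
$$K(y)=\mathbb EK(y+Z'+iZ)=\int\Phi'(y-b)\,\kappa(b)\,db.$$
Integrate in $y$ and apply Fubini's theorem. $\blacksquare$

*Proof of Theorem 1.* The first bound follows from Lemma 7, since $1\in\mathcal F$. By Lemmas 8 and 9,
$$\big|\mathbb E_P[G_\sigma\varphi_K(\mu\,w\cdot X)]\big|\le\|K\|\big(14\,\omega(G_\sigma)^{1/5}+2/m\big).$$
By Lemma 7 and Jensen's inequality, $\mathbb E\,\omega(G_\sigma)^{1/5}\le Cm^{-1/20}$. $\blacksquare$

## 6 Proofs of the lower bounds

All the lower bounds use one family of distributions. Fix integers $1\le j\le d\le N$ and $p\in(0,1/2]$. Let $U$ be uniform on the vectors $z\in\{-1,0,1\}^N$ with exactly $d$ nonzero entries.

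Let $\psi:\{-1,1\}^d\to[-1,1]$ be symmetric, with no Fourier coefficients of degree below $j$. We regard $\psi$ as a function of the sum $t$ of its arguments. For $u\in\{-1,1\}^N$ define
$$P_u(z,+1)=(1-p)\big(1-\psi(u\cdot z)\big)U(z),\qquad P_u(z,-1)=p\,U(z).$$
This is a probability distribution because $\psi$ has mean zero. Under $U$, the variable $t=u\cdot z$ is a sum of $d$ independent uniform signs.

Let $P_0$ be the distribution obtained with $\psi=0$. Every classifier has risk at least $p$ under $P_0$. Under $P_u$, the classifier which predicts $-1$ exactly when $t\in H$ has risk $p-\Delta$, where
$$\Delta=\mathbb E_U\big[\big(p-(1-p)(1-\psi(t))\big)\mathbf 1\{t\in H\}\big].\tag{1}$$
In each application we represent this classifier as a halfspace, after an injective embedding $z\mapsto x$ that does not depend on $u$.

We use the Bonami hypercontractive inequality (O'Donnell, 2014, Chapter 9). For $f:\{-1,1\}^N\to\mathbb R$ and $\nu\ge2$, it states that
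$$\|f\|_\nu^2\le\sum_S(\nu-1)^{|S|}\hat f(S)^2.$$

**Lemma 10.** *Suppose that $0<\tau\le\Delta/4$ and $N\tau^{2/j}\ge e^2d$. Put*
$$\Lambda=\frac{jN\tau^{2/j}}{e^2d}.$$
*If $Q+1\le\Delta e^\Lambda/4$, then every $(Q,\tau)$-learner has expected risk at least $p-\Delta/2$ under $P_u$, for some $u$ and some valid oracle.*

*Proof.* Fix a query $q$, and put $f(u)=\mathbb E_U[q(z,1)\psi(u\cdot z)]$. Then $|\mathbb E_{P_u}q-\mathbb E_{P_0}q|\le|f(u)|$.

The monomials $z^S$ with $|S|=l\le d$ are orthogonal under $U$, and have squared norm $\binom dl/\binom Nl$. Let $q_S$ be the coefficient of $q(\cdot,1)$ on the normalised monomial, so that $\sum_Sq_S^2\le1$.

Let $\hat\psi_l$ be the common Fourier coefficient of $\psi$ in degree $l$. Parseval's identity gives $\binom dl\hat\psi_l^2\le1$. We have $\hat f(S)=\hat\psi_l\,\mathbb E_U[q(z,1)z^S]$ for $j\le l\le d$, and $\hat f(S)=0$ otherwise. Therefore
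$$\hat f(S)^2\le q_S^2\Big/\binom Nl\le q_S^2\,(d/N)^l.$$
Take $\nu=1+N\tau^{2/j}/(e^2d)\ge2$. Then $(\nu-1)d/N=e^{-2}\tau^{2/j}<1$, and hypercontractivity gives $\|f\|_\nu\le e^{-j}\tau$. For uniform $u$, Markov's inequality yields
$$\mathbb P(|f(u)|>\tau)\le e^{-j\nu}\le e^{-\Lambda}.$$

Let the oracle return $\mathbb E_{P_0}q$ whenever this is valid, and the exact value otherwise. Fix the learner's randomness and run it on the answers from $P_0$. This determines at most $Q$ queries and an output $h_0$. Add the query $\mathbf 1\{h_0(z)\ne y\}$ to the list.

With probability at least $1-(Q+1)e^{-\Lambda}\ge1-\Delta/4$ over $u$, all these answers are valid for $P_u$. In that event the learner outputs $h_0$, whose risk is at least $p-\tau$. Averaging over $u$ and the learner's randomness, the expected risk is at least $p-\tau-\Delta/4$. $\blacksquare$

An oracle valid for a smaller tolerance is also valid for a larger one. In the proofs below we may thus take $\tau$ equal to its stated lower bound.

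### 6.1 Proof of the agnostic lower bounds

Let $d\ge3$ be odd. Take $j=d$, $p=1/2$ and $H=\{t<0\}$. Let $\psi=\iota\prod_iy_i$, where $y_1,\dots,y_d$ are the arguments of $\psi$ and $\iota$ is a sign.

Averaging $y_1\operatorname{sgn}(t)$ over $y_1$ leaves the indicator that $y_2+\dots+y_d=0$. On that event $y_2\cdots y_d$ is constant. So, for a suitable $\iota$, equation (1) gives
$$\Delta=\tfrac14\big|\mathbb E[\psi\operatorname{sgn}t]\big|=\tfrac14\,2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge\frac1{6\sqrt d}.$$
Put $x=z/\sqrt d$ and $w=u/\sqrt N$. Since $t$ is odd, $|w\cdot x|\ge(Nd)^{-1/2}$.

*Proof of Theorem 3.* Take $\tau=e^{-s}$, an odd $d\in[2s,2s+2]$, and $N=\lfloor1/(\xi^2d)\rfloor$. Then $\tau^{2/j}\ge e^{-1}$. The bounds on $s$ ensure that $N\ge e^3d$ and $\tau\le\Delta/4$. Moreover $\Lambda\ge N/e^3\ge d$ and $\varepsilon<\Delta/2$. By Lemma 10,
$$\log(Q+1)>\Lambda-\log(24\sqrt d)\ge\Lambda/2\ge c/(\xi^2s).\qquad\blacksquare$$

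*Proof of Proposition 2.* To generate an example, draw a uniform label $y$. If $y=-1$, draw $z$ from $U$. If $y=+1$, take pairs $(S,b)$, placing uniform signs $z_i$ on $S$, until $b\,z^S=-\iota$. This uses two pairs on average.

When $b$ is uniform, the example has law $P_0$. In the planted case it has law $P_u$ with $\psi$ replaced by $\psi/2$, for which $\Delta\ge1/(12\sqrt d)$. The learner's expected risk is therefore $1/2$ in the first case, and at most $1/2-1/(24\sqrt d)$ in the second.

Run the learner $O(d)$ times independently, and test each output on one fresh example. By Hoeffding's inequality, the fraction of errors distinguishes the two cases. $\blacksquare$

### 6.2 Proof of the Massart lower bounds (Theorem 5)

Take $p=1/8$, and suppose that
$$\psi=1\ \text{on }H,\qquad\psi\le1/2\ \text{off }H.\tag{2}$$
Then $r=-1$ on $H$ and $r\ge5/9$ off $H$. By (1), $\Delta=U(t\in H)/8$.

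*Proof of (a).* Let $d$ be a multiple of $16$, so that $\ell=3d/8+1$ is odd. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Put
$$\psi=\Big(\prod_{i=1}^dy_i\Big)\Big(\frac{T_\ell(t/d)}{\ell t/d}\Big)^2,\qquad H=\{0\}.$$
The second factor is a polynomial of degree $3d/4$ in $t$. Multiplication by the full parity sends Fourier degree $l$ to $d-l$, so we may take $j=d/4$.

Since $T_\ell(\sin\theta)=\pm\sin\ell\theta$, we have $|T_\ell(y)|\le\min(1,\ell|y|)$ on $[-1,1]$. Thus $|\psi|\le1$. The parity equals $(-1)^{(d-t)/2}$, so $\psi(0)=1$ and $\psi(\pm2)\le0$. For $|t|\ge4$ we have $|\psi|\le(d/(4\ell))^2\le4/9$. Hence (2) holds, and $\Delta\ge1/(12\sqrt d)$.

Let $x$ and $w$ be the unit vectors proportional to $(z\otimes z,\,d)$ and $(u\otimes u,\,-1/d)$. Then $w\cdot x$ has the sign of $t^2-1$. Since $t$ is even,
$$|w\cdot x|\ge\frac{|t^2-1|}{2Nd}\ge\frac1{2Nd}.\tag{3}$$

Take $\tau=e^{-s}$, $d\in[8s,8s+16]$ and $N=\lfloor1/(2\xi d)\rfloor$. This gives Massart instances of margin $\xi$, with $\tau^{2/j}\ge e^{-1}$. The bounds on $s$ ensure that $N\ge e^3d$ and $\tau\le\Delta/4$. Moreover $\Lambda\ge N/(4e^3)\ge d/4$ and $\varepsilon<\Delta/2$. By Lemma 10,
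$$\log(Q+1)\ge\Lambda/2\ge c/(\xi s).$$
The final claim follows on taking $s=c/\sqrt\xi$. $\blacksquare$

*Proof of (b).* We may assume that $\upsilon<1$. Fix an odd $j>4a/\upsilon$, and let $d=2j$. Let $\psi$ be the average of $\prod_{i\in S}y_i$ over all $S\subset[d]$ of size $j$, and let $H=\{d\}$.

We have $\psi(d)=1$ and $\psi(-d)=-1$. At any other point, two arguments have opposite signs. The sets $S$ containing exactly one of these two cancel in pairs, and they form a fraction $j/(2j-1)>1/2$ of all sets. So (2) holds, with $\Delta=2^{-d-3}$.

Let $x$ and $w$ be the unit vectors proportional to $(z,\sqrt d)$ and $(-u,(d-1)/\sqrt d)$. Then $w\cdot x$ has the sign of $d-1-t$, and $|w\cdot x|\ge1/(2\sqrt{Nd})$.

Take $N=\lfloor1/(4d\xi^2)\rfloor$ and $\tau=\xi^a$. For small $\xi$, Lemma 10 applies with $\Lambda\ge c_d\,\xi^{-2+\upsilon/2}$. The claim follows with $\varepsilon_0=\Delta/4$. $\blacksquare$

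### 6.3 Proof of the rate lower bounds (Theorem 6)

As in the minimax construction of Reeve and Kabán, we mix a hard problem with a single easy point.

**Lemma 11.** *Let $(P,w)$ be a Massart instance with $P(|w\cdot X|\le y)\le by^\gamma$ for all $y>0$. Put $v=b^{-\beta/\gamma}$ and $R=v^{-1/\rho}$, and suppose that $v\le2^{-\alpha/(1-\alpha)}$. Let $e_0$ be a unit vector orthogonal to the original space. Then*
$$P'=(1-v)\,\delta_{(e_0,+1)}+v\,\mathrm{Law}(RX,Y)$$
*belongs to $\mathcal P(\Gamma)$.*

*Proof.* A Bayes classifier is given by $w_\circ=(e_0+w)/\sqrt2$ and $t_\circ=0$.

For $y\ge2^{-1/2}$, the margin condition follows from $C_G\ge2^{\gamma/2}$. For smaller $y$, its left side is at most $vb(\sqrt2y/R)^\gamma=2^{\gamma/2}y^\gamma$, because $vb=R^\gamma$.

The moment condition is trivial unless $1\le y<R$. In that range its left side is at most $v=R^{-\rho}\le y^{-\rho}$.

Finally, $P'(|r|\le y)$ vanishes for $y<1/2$, and is at most $v\le y^{\alpha/(1-\alpha)}$ for $1/2\le y<1$. $\blacksquare$

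A query to $P'$ can be answered by one query to $P$ of the same tolerance. Also, the excess risk under $P'$ is at least $v$ times the excess risk of the induced classifier under $P$. Lower bounds therefore transfer with a factor $v$.

*Proof of Theorem 6(b).* Use the instances of Theorem 5(a), with $s=\log T$, $d\in[8s,8s+16]$ and $N=21d$. They have margin $\xi=1/(42d^2)$, and $\Lambda\ge2s$. For large $T$, Lemma 10 gives an excess risk of at least $1/(24\sqrt d)$.

The marginal of $P_u$ is at most $2U$, and each value of $t$ has $U$-probability at most $d^{-1/2}$. By (3), the probability $P_u(|w\cdot X|\le y)$ vanishes for $y<\xi$. For $y\ge\xi$ it is at most
$$2U(t^2\le2y/\xi)\le6d^{-1/2}(y/\xi)^{1/2}\le6d^{-1/2}(y/\xi)^\gamma.$$
Lemma 11 thus applies with $b=6d^{-1/2}\xi^{-\gamma}$, for which $v\asymp d^{-2\beta+\beta/(2\gamma)}\to0$. Since $\beta/\gamma+\beta/\rho=1$, the excess risk on $\mathcal P(\Gamma)$ is at least
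$$c\,v\,d^{-1/2}\asymp d^{-2\beta-\beta/(2\rho)}.\qquad\blacksquare$$

*Proof of Theorem 6(c).* For small $\xi$, every Massart instance of margin $\xi$ satisfies Lemma 11 with $b=\xi^{-\gamma}$ and $v=\xi^\beta$.

Take $\varepsilon_0$ from Theorem 5(b), applied with parameters $a\beta+1$ and $\upsilon\beta/2$. Define $\xi$ by $\varepsilon=\varepsilon_0\xi^\beta$. The given learner then has accuracy $\varepsilon_0$ on Massart instances of margin $\xi$, with tolerance $\varepsilon^a\ge\xi^{a\beta+1}$ for small $\varepsilon$. Hence
$$\log Q\ge\xi^{-2+\upsilon\beta/2}\ge\varepsilon^{-2/\beta+\upsilon}$$
once $\varepsilon$ is small enough. $\blacksquare$

## 7 Conclusions

An ensemble allows a compressive learner to use a smaller projection dimension in return for more data. For large-margin halfspaces with arbitrary labels, this exchange follows the optimal statistical query trade-off, up to logarithmic factors in the exponent. When the Bayes classifier is linear, the same algorithm attains the optimal total cost $\exp(\tilde\Theta(\xi^{-1/2}))$.

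Some questions remain. Under Massart noise, the exponents $1/(\xi^2s^3)$ and $1/(\xi s)$ leave a gap at intermediate sample sizes. Theorems 3 and 5(a) require accuracy of order $s^{-1/2}$, so they do not rule out faster algorithms at fixed accuracy. The exponents in Theorem 6(a) and (b) differ when $\rho$ is finite. Finally, our lower bound for unrestricted algorithms rests on a sparse parity hypothesis, which it would be interesting to replace by a worst-case assumption.
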